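# A Nearly Tight Lower Bound for Smooth Boosting with the Gini Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** GiniBoost is a smooth boosting algorithm that selects weak hypotheses by the Gini index. It reaches training error $\varepsilon$ in $O(1/(\varepsilon\Delta))$ iterations, where the pseudo gain $\Delta$ is at least the square of the guaranteed edge $\gamma$. We show that this bound can hardly be improved. For all sufficiently small $\gamma$ and $\varepsilon$, we construct a sample and a finite hypothesis class on which GiniBoost, with exact maximization and ties broken in a fixed order, takes $\Omega(\gamma^{-2}\varepsilon^{-1+O(\gamma^{1/4})})$ iterations. Thus the known bound is tight up to a constant factor when, in addition, $\varepsilon\ge\exp(-\gamma^{-1/4})$. On the same input, MadaBoost with minimum-error selection stops within $O(\gamma^{-2}\varepsilon^{-2/3}\log^{1/3}(1/\varepsilon))$ iterations.

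## 1 Introduction

A boosting algorithm is called smooth if it never puts too much weight on a single example. Smoothness makes rejection sampling cheap and limits the influence of noise. A simple way to obtain it is to truncate the weights of AdaBoost [8], as MadaBoost [5] does. The price appears in the iteration bound. If hypotheses of error $1/2-\gamma/2$ are always available, AdaBoost reaches error $\varepsilon$ in $O(\gamma^{-2}\log(1/\varepsilon))$ iterations. The bounds for a version of MadaBoost (with nonincreasing edges), SmoothBoost [15] and FilterBoost [3] are $O(1/(\varepsilon\gamma^2))$.

Hatano [9] combined truncated weights with an idea from InfoBoost [1] and real AdaBoost [14]. His algorithm, GiniBoost, gives separate coefficients to the two predictions of a hypothesis, and selects the hypothesis of largest *pseudo gain*, a quantity derived from the Gini index. He proved a bound of $O(1/(\varepsilon\Delta))$ iterations, where $\Delta\ge\gamma^2$ is the least pseudo gain selected, and he noted that an analysis as refined as that of InfoBoost was missing. Other smooth boosters, based on Bregman projections, have since achieved a logarithmic dependence on $1/\varepsilon$ [2, 13]. This leaves the question of whether the factor $1/\varepsilon$ belongs to GiniBoost or only to its analysis.

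The lower bounds we know of do not answer it. Freund's bound for majority votes [6] is logarithmic in $1/\varepsilon$. The polynomial lower bounds of Mukherjee, Rudin and Schapire [12] and Telgarsky [16] concern the surrogate loss, on instances without a guaranteed edge. With a guaranteed edge, Telgarsky [16] proves a logarithmic rate for losses such as the logistic loss, but the constants depend on the sample.

In this paper we show that the factor belongs to the algorithm. We treat GiniBoost on a given sample, with exact maximization over a fixed finite class and a fixed order for ties. For all sufficiently small $\gamma$ and $\varepsilon$, its worst-case number of iterations lies between

$$\Omega\big(\gamma^{-2}\varepsilon^{-1+O(\gamma^{1/4})}\big)\qquad\text{and}\qquad O\big(\gamma^{-2}\varepsilon^{-1+\gamma/8}\big).$$

So it is $\Theta(1/(\varepsilon\gamma^2))$ if also $\varepsilon\ge\exp(-\gamma^{-1/4})$. Moreover, no bound $F(\gamma)\varepsilon^{-r}$ with a constant $r<1$ holds, whatever the function $F$. The same is true of the variant GiniBoost2 from the experiments of [9]. Our hypothesis classes are small, but our samples are very large.

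Exact maximization is the main obstacle to such a lower bound. A slow run needs examples of very negative margin. The hypotheses that created those margins become negatively correlated with the label, and a greedy algorithm should notice this and reverse them. For MadaBoost over a class closed under negation this does happen, and it brings the exponent of $1/\varepsilon$ down to at most $2/3$ (Section 5). We show that the normalization in the Gini criterion can hide the correlation. Consequently, GiniBoost can be polynomially slower than the algorithm it was designed to improve.

Three ingredients have precedents. Chains of hypotheses whose coefficients must double at each link appear in [12]. Constructing the hypothesis class along with the greedy run is the method of the lower bounds for matching pursuit [11, 10]. The upper bounds in Section 5 adapt an argument of DeVore and Temlyakov [4].

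## 2 Preliminaries

### 2.1 Learning Model

An *instance* consists of a finite set $S$ of points with labels $f(x)\in\{-1,+1\}$ and positive rational *masses*, and a finite list $\mathcal W$ of hypotheses $S\to\{-1,+1\}$. Replacing each point by a suitable number of copies gives an ordinary sample with the uniform distribution. The *training error* is the fraction of the mass that is misclassified.

The *edge* of $h$ under a distribution $D$ is $\gamma(h)=E_D[fh]$. We speak of a *$\gamma$-instance* if, for every distribution on $S$, some $h\in\mathcal W$ has edge at least $\gamma$. This is the assumption of [9]. We take $\mathcal W$ to be closed under negation. GiniBoost treats $h$ and $-h$ identically, so we name only one of the two.

### 2.2 Boosting Algorithms

As functions of the margin, the weight and the loss are

$$w(z)=\min\{1,e^{-z}\},\qquad L(z)=\begin{cases}e^{-z},&z\ge0,\\ 1-z,&z<0.\end{cases}$$

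The function $L$ is convex with $L'=-w$. Both $\ln w$ and $\ln L$ are $1$-Lipschitz.

Given a combined hypothesis $H$, the *weight* of $x$ is its mass times $w(f(x)H(x))$. Its *loss* is its mass times $L(f(x)H(x))$. The current distribution $D$ is proportional to the weights. For $A\subseteq S$, let $W(A)$ be the total weight of $A$, and let $U(A)$ be the weight of its positive points minus that of its negative points. For $A=\{h=+1\}$, put

$$\Gamma(h)=\frac{U(A)^2}{W(A)}+\frac{U(A^c)^2}{W(A^c)},\qquad \Delta(h)=\frac{\Gamma(h)}{W(S)},$$

where an empty set contributes zero. Then $\Delta(h)$ is the pseudo gain of [9], and $\Delta(h)\ge\gamma(h)^2$ by Cauchy–Schwarz.

*GiniBoost with step factor $\nu\in(0,1]$* starts from $H=0$. While the training error of $\operatorname{sign}(H)$ exceeds $\varepsilon$, it selects the first hypothesis in $\mathcal W$ that maximizes $\Delta$. It then adds $\nu U(A)/W(A)$ to $H$ on $A$, and $\nu U(A^c)/W(A^c)$ on $A^c$. The algorithm in Figure 2 of [9] has $\nu=1/2$, and GiniBoost2 has $\nu=1$.

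**Lemma 1**

(i) Adding $\vartheta\in[-1.1,1.1]$ to $H$ on $A$ changes the loss of $A$ by at most $-\vartheta U(A)+\frac34\vartheta^2W(A)$. In particular, an iteration that selects $h$ decreases the total loss by at least $\nu\Gamma(h)/4$.

(ii) Let $\bar f=E_D[f]$ and $\bar h=E_D[h]\ne\pm1$. Then

$$\Delta(h)=\bar f^{\,2}+\frac{(\gamma(h)-\bar f\bar h)^2}{1-\bar h^2},$$

and selecting $h$ adds to $H$ the function

$$\nu\,\frac{\bar f-\gamma(h)\bar h}{1-\bar h^2}+\nu\,\frac{\gamma(h)-\bar f\bar h}{1-\bar h^2}\,h.$$

*Proof.* Since $\ln w$ is $1$-Lipschitz, integration gives

$$L(z+x)-L(z)\le w(z)(e^{-x}-1)\quad\text{for all }z,x. \tag{1}$$

Now (i) follows from $e^{-x}\le1-x+\frac34x^2$ for $|x|\le1.1$. For (ii), substitute $U(\{h=\pm1\})=W(S)(\bar f\pm\gamma(h))/2$ and $W(\{h=\pm1\})=W(S)(1\pm\bar h)/2$. □

### 2.3 Technical Goal

Sections 3 and 4 prove the following.

**Theorem 1** Fix $\nu\in(0,1]$. There are constants $c_0,C_0>0$ such that, for all $\gamma,\varepsilon\in(0,c_0]$, there is a $\gamma$-instance with $|\mathcal W|\le C_0\gamma^{-2}\ln(1/\varepsilon)$ on which GiniBoost with step factor $\nu$ performs at least

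$$c_0\,\gamma^{-2}\,\varepsilon^{-1+C_0\gamma^{1/4}}$$

iterations.

The proof works for any order of the hypotheses that is fixed in advance, although the instance depends on that order.

We use a large integer constant $K$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\nu$. In Sections 3 and 4 they do not depend on $K$, $\gamma$, $\varepsilon$ or the iteration. We first take $K$ large, and then take $\gamma$ and $\varepsilon$ small in terms of $K$. The symbol $o(1)$ refers to $\gamma\to0$, uniformly in $\varepsilon$.

## 3 The Hard Instance

### 3.1 Derivation

We first explain the idea informally. Suppose that a set $A$ contains a positive point of mass $b$ with a very negative margin, and negative points of total mass $(1-\beta)b$. Selecting $A$ repeatedly raises the margin of the first point and lowers the margins of the others. It thereby passes on a fraction $1-\beta$ of the loss. If two points pass their loss to the same recipients, the mass is roughly halved and the depth of the margin is doubled. After about $\log_2(1/\varepsilon)$ generations, a tiny set carries a large loss, which takes a long time to remove.

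There are two difficulties. First, once the donor has lost its weight, $A$ is very unbalanced, and GiniBoost would select it again and undo the transfer. We prevent this by putting two heavy *decoys* of opposite labels into $A$. They hardly affect $U(A)$, but they increase the denominator $W(A)$.

Second, the decoys must be light during the transfer and heavy afterwards. We arrange this with a population called the *clock*, which holds almost all the weight. It makes GiniBoost select certain hypotheses $h_1,h_2,\dots$ in order, whatever their values on the light points. We use these values to steer the light points.

Choose $\beta$ with $1/\beta$ an integer, so that the parameters

$$M=K/\beta^2,\qquad g=M^{-2},\qquad \alpha=\nu g,\qquad q=1-\beta$$

satisfy $4\gamma\le g\le5\gamma$. This is possible for small $\gamma$, and $\beta=K^{1/2}g^{1/4}$. The clock hypotheses will be selected with edge about $g$ and coefficient about $\alpha$.

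### 3.2 The Clock

For each *tick* $s=1,2,\dots$ take a fair sign $u_s$, a bit $I_s$ with $\Pr\{I_s=1\}=p_s\in[0,2g]$, and a bit $\Lambda_s$ with $\Pr\{\Lambda_s=0\}=\delta=1/200$. All these variables are independent.

Tick $s$ is *bound* if $s\ge2$, $\Lambda_s=1$ and tick $s-1$ is not bound. Otherwise it is *free*. Let $\zeta_s=u_s$ for a free tick and $\zeta_s=-u_{s-1}$ for a bound tick. Finally, let $\xi_s=+1$ if $I_s=1$, and $\xi_s=\zeta_s$ otherwise.

Thus most signs cancel in consecutive pairs. Reweighting by the first sign of a pair gives the second an extra edge, which lasts for one tick. For coefficients $a_1,a_2,\dots$, define

$$X_n=\sum_{s<n}a_s\xi_s,\qquad V_n=E[w(X_n)],\qquad P_n=E[L(X_n)],\qquad g_n(s)=\frac{E[w(X_n)\xi_s]}{V_n}.$$

We call $p_n$ *tuned* if $|g_n(n)-g|\le g^2$. This condition involves only $a_1,\dots,a_{n-1}$ and $p_1,\dots,p_n$.

**Lemma 2** There are constants $\eta,\lambda\in(0,1/100)$, depending only on $\nu$, such that the following holds for small $g$. Suppose that $|a_s-\alpha|\le\eta\alpha$ and $p_s$ is tuned for every $s<n$. Then:

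(a) $\lambda P_n\le E[w(X_n);X_n\ge0]\le V_n\le P_n$.

(b) A rational tuned $p_n$ exists. If $n\ge2$, every tuned $p_n$ is at most $(1-\lambda)g$.

(c) $g_n(s)=p_s$ for $s>n$, and $|g_n(s)|\le(1-\lambda)g$ for $s<n$.

The proof is in the Appendix. Suppose that $p_n$ is also tuned and $|a_n-\alpha|\le\eta\alpha$. By convexity and (1), the difference $P_n-P_{n+1}$ lies between $V_n(a_ng_n(n)-\frac34a_n^2)$ and $V_na_ng_n(n)$. Hence

$$(1-2g^2)P_n\le P_{n+1}\le(1-\Omega(g^2))P_n,\qquad P_1=1. \tag{2}$$

### 3.3 Our Construction

Put

$$v_j=\frac1{10}\Big(\frac q2\Big)^j,\qquad b_j=\frac{10^4g^2v_j}{\beta^2},\qquad \rho=\frac{Mb_j}{v_j}=\frac{10^4g}{K}.$$

Let $J$ be the largest integer with $v_J\ge K\varepsilon$. For small $\varepsilon$ we have $1\le J\le\log_2(1/\varepsilon)$ and $v_J\le4K\varepsilon$. Fix $n^*=O(g^{-2}\ln(1/\varepsilon))$ so large that (2) would force $P_{n^*}<\varepsilon$. There will be $n^*$ *clock hypotheses* $h_s$. The instance has four parts.

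**Clock points.** For each label $y$ and each possible sequence $\xi=(\xi_1,\dots,\xi_{n^*})$, there is a point of label $y$ and mass $\Pr\{\xi\}/2$. On this point, $h_s=y\xi_s$.

**Cargo.** For each *generation* $j=0,\dots,J$ and label $y$, there is a *decoy* $z_j^y$ of mass $Mb_j$ and a set $B_j^y$ of $k_j$ *carriers*. All these points have label $y$.

| generation | $k_j$ | mass of each carrier |
|---|---|---|
| $j=0$ | $M$ | $b_0$ |
| $0<j<J$ | $2$ | $b_j$ |
| $j=J$ | $2/\beta$ | $\beta b_J$ |

Write $B_j=B_j^+\cup B_j^-$ and $B_{J+1}^y=\emptyset$. For $j<J$, the mass of $B_{j+1}^y$ is $qb_j$. Each carrier $x\in B_j^y$ has a *transfer hypothesis* of generation $j$, which equals $+1$ exactly on

$$A_x=\{x\}\cup B_{j+1}^{-y}\cup\{z_j^+,z_j^-\}.$$

**Anchors.** There are four points $(y,\iota)\in\{-1,+1\}^2$. The point $(y,\iota)$ has label $y$, and all four have the same rational mass in $[\varepsilon,2\varepsilon]$. On them $h_s=\iota\varsigma_s$, for signs $\varsigma_s$ chosen below. No clock or transfer hypothesis separates $(+1,\iota)$ from $(-1,\iota)$, and the total mass of the instance is less than $2$. So the training error exceeds $\varepsilon$ as long as only such hypotheses have been selected.

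**Guards.** Let $N$ be the largest odd integer not exceeding $1/\gamma$. Split every point above into equal parts, indexed by the vectors $\chi\in\{-1,+1\}^N$ with coordinate sum $1$. The $i$th *guard hypothesis* is $f\chi_i$. Under any distribution the edges of the guards sum to $1$, so we have a $\gamma$-instance. No other hypothesis depends on $\chi$, and we continue to speak of the unsplit points.

Altogether, $|\mathcal W|=O(n^*+M+J+1/\beta+N)=O(\gamma^{-2}\ln(1/\varepsilon))$.

### 3.4 The Schedule

It remains to choose $p_n$, $\varsigma_n$ and the values of $h_n$ on the cargo. We choose them immediately after GiniBoost has selected $h_{n-1}$, or at the start if $n=1$. Proposition 2 will show that this defines a single fixed instance.

Call an iteration that selects a clock hypothesis a *clock round*. While $h_n$ is the next clock hypothesis, we write

$$H=c+\sum_{s<n}a_sh_s+\sum_x\theta_x\mathbf 1_{A_x}.$$

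A clock round changes the *bias* $c$ and determines $a_n$, as in Lemma 1(ii). Selecting the transfer hypothesis of $A=A_x$ adds $\nu U(A^c)/W(A^c)$ to $c$, and adds

$$\vartheta=\nu\Big(\frac{U(A)}{W(A)}-\frac{U(A^c)}{W(A^c)}\Big) \tag{3}$$

to $\theta_x$.

We always choose $p_n$ rational and tuned. Each cargo point $z$ has an *offset* $o(z)$, initially $0$, which we may change by at most $\alpha/2$ per clock round. We set $f(z)h_n(z)=+1$ if $\sum_{s<n}a_sf(z)h_s(z)$ is below the offset intended after clock round $n$, and $f(z)h_n(z)=-1$ otherwise. As long as every $a_s$ lies in $[\alpha/2,2\alpha]$, induction shows that this sum stays within $2\alpha$ of the offset. We choose $\varsigma_n$ in the same way, keeping $|\sum_s a_s\varsigma_s|\le2\alpha$.

The *nominal margin* of a cargo point is

$$m(z)=o(z)+f(z)\sum_x\theta_x\mathbf 1_{A_x}(z).$$

It differs from the true margin by at most $2\alpha+|c|$. Nominal weights and losses are computed from nominal margins.

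Let $d_0=\nu/(2g)$, $d_{j+1}=k_jd_j$ and $R=3M\ln M/\beta$. The offsets follow Figure 1. Each moves at speed $\alpha/2$ until it reaches its target, and offsets that are not mentioned stay fixed.

> **Load.** Lower the offsets of $B_0$ to $-d_0$.
>
> **Stage $j$**, for $j=0,\dots,J$, begins as soon as $P_n\le v_j$.
>
> 1. **Open.** Raise the offsets of $z_j^\pm$ to $\ln M$. The state in which the next clock hypothesis is then selected is the *checkpoint*. If $j=J$, the schedule ends there.
> 2. **Close.** Lower the offsets of $z_j^\pm$ to $-R$.
> 3. **Align.** Move the offsets until the nominal margins are $0$ on $z_j^\pm$ and $B_j$, and $-d_{j+1}$ on $B_{j+1}$.
> 4. **Retire** $B_j$ and, if $j\ge1$, the decoys $z_{j-1}^\pm$. From now on their offsets rise by $\alpha/2$ in every clock round.

**Fig. 1.** The schedule of offsets.

## 4 Analysis

**Definition 1** Generation $j$ is *closed* if $w(m(z_j^+))=w(m(z_j^-))\ge w(m(x))$ for all $x\in B_j\cup B_{j+1}$. A state whose next clock hypothesis is $h_n$ is *regular* if the following hold.

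- (R1) $|a_s-\alpha|\le\eta\alpha$ for $s<n$, the values $p_1,\dots,p_n$ are tuned, and $p_s\in[0,(1-\lambda)g]$ for $s>n$.
- (R2) The nominal weight of the cargo is at most $300\rho P_n$, and $P_n\ge K\varepsilon/2$.
- (R3) $|c|\le C_1g/K$, where the constant $C_1$ is chosen in the next proof, independently of $K$.

First we examine one iteration.

**Lemma 3** In a regular state, the following hold.

(i) $\Gamma(h_n)=(1+O(1/K))g^2V_n$. The other clock hypotheses, the guards, and the transfer hypotheses of closed generations all have strictly smaller gain.

(ii) If $h_n$ is selected, then $|a_n-\alpha|\le\eta\alpha$. Whatever is selected, (R3) still holds afterwards.

(iii) If the transfer hypothesis $h$ of $A_x$ is selected, the nominal loss of $A_x$ does not increase, and the increment (3) satisfies $\vartheta^2\le2\Gamma(h)/W(A_x)$.

*Proof.* Write $V=V_n$. We may assume $K\ge C_1$, so that $|c|\le g$. True and nominal weights then agree up to a factor $1+O(g)$.

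By (R2) and Lemma 2(a), the cargo has weight $O(gV/K)$ and the anchors have mass $O(V/K)$. On the anchors $|H|\le3g$, and each of $f$, $h_s$ and $fh_s$ sums to zero. So cargo and anchors together contribute $O(gV/K)$ to the weighted sum of each of these three functions.

A clock point has margin $X_n+yc$. Hence $W(S)=(1+O(1/K))V$, and the clock contributes $\frac12E[w(X_n+c)-w(X_n-c)]$ to $U(S)$. For $z\ge0$ we have $w(z-|c|)-w(z+|c|)\ge(1-e^{-|c|})w(z)$. By Lemma 2(a), the clock's contribution is therefore $-cV$ times a factor in $[\lambda/3,1+O(g)]$. We obtain

$$\bar f=-\ell c+O(g/K)\ \text{ with }\ell\in[\lambda/4,3/2], \tag{4}$$

$$\bar h_s=O(|c|+g/K),\qquad \gamma(h_s)=g_n(s)+O(|c|+g/K). \tag{5}$$

The constants so far do not depend on $C_1$.

Selecting $h_n$ or any transfer hypothesis changes $c$ by $\nu\bar f+O(g/K)$. For $h_n$ this follows from Lemma 1(ii). For a transfer hypothesis it follows from $W(A_x)=O(gV/K)$. By (4), the new bias has absolute value at most $(1-\nu\lambda/4)|c|+O(g/K)$. A sufficiently large $C_1$ therefore preserves (R3). We fix such a $C_1$.

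Lemma 1(ii) now gives $\Delta(h_s)=g_n(s)^2+O(g^2/K)$, and $a_n=\alpha+O(g/K)$ if $h_n$ is selected. By Lemma 2(c) and (R1), $h_n$ beats every other clock hypothesis when $K$ is large. A guard has edge $1/N\le g/2$ and mean $\bar f/N$, so its pseudo gain is at most $g^2/4+O(g^2/K)$.

For the transfer hypothesis $h$ of $A=A_x$, we have $U(A^c)=O(gV/K)$, and thus

$$\Gamma(h)=U(A)^2/W(A)+O(g^2V/K^2). \tag{6}$$

Suppose that its generation $j$ is closed, and put $\omega=w(m(z_j^+))$. The carriers in $A$ have mass at most $2b_j$, and $gM=o(1)$. So $|U(A)|\le3\omega b_j$, while $W(A)\ge\omega Mb_j$. Since $\omega Mb_j$ is the nominal weight of a cargo point,

$$U(A)^2/W(A)\le9g\cdot\omega Mb_j=O(g^2V/K).$$

This proves (i) and (ii).

If a transfer hypothesis is selected, (i) and (6) give $U(A)^2/W(A)\ge g^2V/2$. Since $W(A)=O(gV)$, it follows that $|U(A)|/W(A)=\Omega(\sqrt g)$. The nominal values $\tilde U,\tilde W$ of $A$ satisfy $\tilde U/\tilde W=U(A)/W(A)+O(g)$, and the second term of (3) is $O(g)$. Hence

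$$\vartheta=(\nu+o(1))\,U(A)/W(A)=(\nu+o(1))\,\tilde U/\tilde W.$$

The first equality gives the bound on $\vartheta^2$. The second, together with Lemma 1(i) for the nominal margins, shows that the nominal loss does not increase. □

Next we examine one stage. Say that stage $j$ *starts correctly* if, at its beginning,

- $\theta_x=0$ for all carriers of generations $j,\dots,J$;
- the nominal margin is $-d_j$ on $B_j$, and is $0$ on all other points of these generations.

In Lemmas 4 and 5 we assume that stage $j$ starts correctly. We also assume that all states so far are regular, and that all other generations have stayed closed since the stage began.

Write $b=b_j$ and

$$r^y=y\sum_{x\in B_j^y}\theta_x,\qquad \sigma=r^+-r^-.$$

During steps 1 and 2, a carrier $x\in B_j^y$ has nominal margin $-d_j+y\theta_x$. The points of $B_{j+1}^{-y}$ have nominal margin $-r^y$, and $m(z_j^\pm)=o(z_j^\pm)\pm\sigma$. In particular,

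$$\sum_{x\in B_j^y}m(x)=r^y-k_jd_j. \tag{7}$$

**Lemma 4** At the checkpoint there is a label $y$ such that $m(x)>0$ for all $x\in B_j^y$. If $j<J$, then also $r^+,r^->0$, $|\sigma|\le1$ and $\sum_{x\in B_j}|m(x)|\le4M$.

*Proof.* A clock hypothesis is selected at the checkpoint, and $V_n\le v_j$. So every $x\in B_j$ satisfies

$$U(A_x)^2/W(A_x)\le2g^2v_j=2\cdot10^{-4}\beta^2b. \tag{8}$$

The nominal signed weight of the two decoys is $bF$, where

$$F=M\big(w(\ln M+\sigma)-w(\ln M-\sigma)\big).$$

The sign of $F$ is opposite to that of $\sigma$, and $|F|\ge1-e^{-|\sigma|}$. The total nominal weight of the decoys is $b(|F|+2e^{-|\sigma|})$. Hence, nominally, $A_x$ has weight at most $b(|F|+4)$ and signed weight at least $b(|F|-2)$ in absolute value.

Since $\beta=o(1)$, inequality (8) forces $|F|\le3$. Then $W(A_x)\le8b$, and (8) gives $|U(A_x)|\le\beta b/25$. Since $g=o(\beta)$, the nominal signed weight of $A_x$ is at most $\beta b/20$ in absolute value.

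For $j=J$ this says that $|\beta w(m(x))+yF|\le\beta/20$ for $x\in B_J^y$. Choose $y$ with $yF\ge0$. Then $w(m(x))<1$, so $m(x)>0$.

For $j<J$ it says that

$$|w(m(x))-q\,w(-r^y)+yF|\le\beta/20\qquad(x\in B_j^y). \tag{9}$$

Suppose that $r^y\le0$ for some $y$. By (7), some $x\in B_j^y$ has $m(x)<0$, so (9) gives $yF<0$. Thus $y\sigma>0$, which means $r^{-y}<r^y\le0$. The same argument for $-y$ gives $y\sigma<0$, a contradiction. Therefore $r^\pm>0$ and $w(-r^\pm)=1$.

Applying (9) to both labels now gives $|F|\le1.05\beta$. Hence $|\sigma|\le1$. Also $w(m(x))\ge1-3\beta$, so $m(x)\le1$ for all $x\in B_j$.

Choose $y$ with $yF\ge0$. On $B_j^y$ we have $w(m(x))\le q+\beta/20<1$, so $m(x)>0$. By (7), the nominal margins in $B_j^{-y}$ sum to at least $-1$. Together these facts give $\sum_{x\in B_j}|m(x)|\le k_j+(2k_j+1)\le4M$. □

**Lemma 5** Let $j<J$. Throughout step 2, $\sum_{x\in B_j}|m(x)|\le R$. Generation $j$ is closed from the end of step 2 through step 3, and step 3 moves each of its offsets by at most $2R$.

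*Proof.* Consider

$$\mathcal E=\sum_{x\in B_j}L(m(x))+q\sum_y\big(L(-r^y)-1-k_jd_j\big)+M\sum_y\big(L(m(z_j^y))+m(z_j^y)-1\big).$$

The function $L(z)+z-1$ is nonnegative and nondecreasing. With (7), its nonnegativity gives

$$\mathcal E\ge\sum_{x\in B_j}\big(L(m(x))+q\,m(x)\big)\ge\beta\sum_{x\in B_j}|m(x)|.$$

At the checkpoint $L(-r^y)=1+r^y$, so Lemma 4 gives $\mathcal E\le6M+2M(\ln M+1)\le3M\ln M$.

Lowering the offsets of the decoys does not increase $\mathcal E$. Selecting the transfer hypothesis of $A_x$ leaves $m(z_j^+)+m(z_j^-)$ unchanged. It therefore changes $b\mathcal E$ by exactly the change in the nominal loss of $A_x$, which is nonpositive by Lemma 3(iii). This proves the first claim.

By (7), it follows that $|\sigma|\le R$ and $|r^y-d_{j+1}|\le R$. At the end of step 2, both decoys thus have nominal margin in $[-2R,0]$, so the generation is closed. It stays closed while these margins move to $0$. By Lemma 3(i), no $\theta_x$ changes in the meantime. All the targets of step 3 are within distance $2R$. □

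**Proposition 2** There is a fixed instance on which GiniBoost follows the schedule up to the checkpoint of stage $J$. Until then, every state is regular and every stage starts correctly. Generation $j$ is closed except possibly during steps 1 and 2 of stage $j$.

*Proof.* We use induction on the iterations. Lemmas 2(b) and 3(ii) maintain (R1) and (R3).

*Timing.* Loading takes $g^{-2}$ clock rounds, after which $P_n\ge e^{-2}-o(1)>v_0$ by (2). By Lemma 5, steps 1–3 of a stage take $O(R/g)$ clock rounds. Since $gR=o(1)$, we have $P_n=(1-o(1))v_j$ during these steps. So each stage ends before the next begins, and successive retirements are $\Omega(g^{-2})\ge1/\alpha$ clock rounds apart. Also $P_n\ge v_J/2\ge K\varepsilon/2$ throughout, which implies $n<n^*$.

*Closed generations.* Before stage $j$, the decoys of generation $j$ have nominal margin $0$, so that generation is closed. Lemma 5 covers step 3, after which the decoys again have nominal margin $0$. Later they retire together with $B_{j+1}$, from the same nominal margin and at the same speed, while $B_j$ has retired earlier. So the generation remains closed. The coefficients of closed generations do not change. Hence loading and alignment make every stage start correctly.

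*Weight of the cargo.* Generation $i$ has mass at most $4Mb_i=4\rho v_i$. Before stage $0$, the whole cargo therefore has mass at most $8\rho P_n$. From the start of stage $j$ until the next stage, the unretired points belong to generations $i\ge j-1$. Their mass is at most $8\rho v_{j-1}\le128\rho v_{j+1}\le128\rho P_n$.

The batch retired in stage $i$ has mass at most $2\rho(v_i+v_{i-1})$, which is at most $20\rho P_n$ at that time. After $k$ further clock rounds, the ratio of its nominal weight to $P_n$ is at most

$$20\rho\, e^{-\alpha k/2}(1-2g^2)^{-k}\le20\rho\, e^{-\alpha k/4}.$$

Retirements are at least $1/\alpha$ clock rounds apart, so all retired batches together have nominal weight at most $100\rho P_n$. This proves (R2).

*The instance is well defined.* Suppose that the data for $h_1,\dots,h_n$ have been chosen. Complete the instance in any way, with rational $p_s\in[0,(1-\lambda)g]$ for $s>n$. The gains and updates of $h_n$ and of the transfer hypotheses do not depend on the completion. By Lemma 3(i), no other hypothesis attains the maximum. Since ties are broken in a fixed order, the run up to the selection of $h_n$ is the same for every completion. Our later choices form one such completion, by Lemma 2(b).

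Finally, $h_n$ is eventually selected. The anchors prevent GiniBoost from stopping, and each intervening iteration decreases the loss by $\Omega(g^2V_n)$. When the schedule ends, we fix any completion. □

We can now count the iterations.

*Proof of Theorem 1.* Let $\vartheta_1,\dots,\vartheta_T$ be the increments (3) in stage $J$, up to its checkpoint. By Lemma 4, all $2/\beta$ carriers of one label rise from $-d_J$ to a positive nominal margin. So

$$\sum_t|\vartheta_t|\ge2d_J/\beta.$$

During step 1, one of the two decoys always has nominal margin at most $\ln M$. Thus $W(A_x)\ge b_J/2$ for $x\in B_J$. The initial loss is less than $2$, so by Lemma 1(i) the gains $\Gamma$ of all selected hypotheses sum to $O(1)$. Lemma 3(iii) now gives $\sum_t\vartheta_t^2=O(1/b_J)$. By Cauchy–Schwarz,

$$T\ge\frac{(\sum_t|\vartheta_t|)^2}{\sum_t\vartheta_t^2}=\Omega\Big(\frac{(b_Jd_J)^2}{\beta^2b_J}\Big).$$

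Here $b_Jd_J=q^JMb_0d_0/2=\Omega(q^J/K)$ and $\beta^2b_J=10^4g^2v_J=O(Kg^2\varepsilon)$. Moreover, $q^{2J}\ge e^{-4\beta J}\ge\varepsilon^{6\beta}$. Therefore

$$T=\Omega\big(K^{-3}g^{-2}\varepsilon^{-1+6\beta}\big).$$

Since $K$ is a constant, $g\le5\gamma$ and $\beta=K^{1/2}g^{1/4}$, the theorem follows. □

**Remark.** If $\exp(-\gamma^{-1/4})\le\varepsilon\le c_0$, then $\varepsilon^{C_0\gamma^{1/4}}\ge e^{-C_0}$. The lower bound becomes $\Omega(1/(\varepsilon\gamma^2))$, and hence $\Omega(1/(\varepsilon\Delta))$, because $\Delta\ge\gamma^2$. This matches Theorem 2 of [9].

## 5 Upper Bounds and Comparison with MadaBoost

We now show that some loss in the exponent of Theorem 1 is necessary, and that truncated weights alone do not explain the slow run.

A *one-coefficient booster* uses the same weights and stopping rule as GiniBoost. In iteration $t$ it selects a hypothesis $h_t$ of largest edge $\gamma_t$, and adds $\alpha_th_t$ to $H$. By MadaBoost we mean the choice $\alpha_t=\frac12\ln\frac{1+\gamma_t}{1-\gamma_t}$. If $\gamma_t=1$, it outputs $h_t$ and stops.

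**Theorem 3** Let $0<\varepsilon<1$ and $\kappa=\ln(e/\varepsilon)$, and fix $\nu\in(0,1]$. On every $\gamma$-instance, with $\mathcal W$ closed under negation:

(i) GiniBoost with step factor $\nu$ stops within $O(\gamma^{-2}\varepsilon^{-1+\gamma/8})$ iterations.

(ii) The one-coefficient booster with $\alpha_t=\gamma_t/2$ stops within $O(\gamma^{-2}\varepsilon^{-4/7}\kappa^{3/7})$ iterations.

(iii) MadaBoost stops within $O(\gamma^{-2}\varepsilon^{-2/3}\kappa^{1/3})$ iterations.

*Proof.* Normalize the total mass to $1$. Before iteration $t$, let $\Phi_t$ be the loss, $\mu_t>\varepsilon$ the total weight, $D_t$ the distribution, and $z=fH_t$ the margin. Write $z^\pm=\max\{\pm z,0\}$. We have $L(z)=w(z)(1+z^-)$. Concavity of $x\ln(1/x)$ gives $E_{D_t}[z^+]\le\ln(1/\mu_t)$. Hence

$$\Phi_t=\mu_t(1+E_{D_t}[z^-])\le\mu_t(\kappa-E_{D_t}[z]). \tag{10}$$

In each case we find an exponent $r$ and an increasing sequence $G_t>0$ such that, in every iteration but the last,

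$$\Phi_t-\Phi_{t+1}=\Omega(\varepsilon\gamma^2)\qquad\text{and}\qquad\Phi_t-\Phi_{t+1}\ge r\,\Phi_t\,\frac{G_{t+1}-G_t}{G_t}. \tag{11}$$

Since $1-rx\le(1+x)^{-r}$, the second inequality gives $\Phi_{n+1}\le(G_1/G_{n+1})^r$. A run of more than $n$ iterations therefore has length at most

$$n+1+O\big((G_1/G_{n+1})^r/(\varepsilon\gamma^2)\big). \tag{12}$$

(i) Let $\Delta_t\ge\gamma^2$ be the largest pseudo gain. Each earlier update is bounded by $\nu$, and is constant on each side of some hypothesis in $\mathcal W$. By Cauchy–Schwarz, its correlation with $f$ under $D_t$ is at most $\nu\sqrt{\Delta_t}$ in absolute value. With $G_t=\kappa/(\nu\gamma)+t-1$, inequality (10) gives

$$\Phi_t\le\mu_t\big(\kappa+\nu(t-1)\sqrt{\Delta_t}\big)\le\nu\mu_t\Delta_tG_t/\gamma.$$

By Lemma 1(i), (11) holds with $r=\gamma/4$. For $n=\lceil\varepsilon^{-1/(1+r)}/(\nu\gamma)\rceil$, the bound (12) is $O(\gamma^{-2}\kappa^r\varepsilon^{-1/(1+r)})$. Now use $r/(1+r)\ge4r/5$ and $\kappa^r=O(\varepsilon^{-r/4})$.

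(ii) Put $A_t=\sum_{s<t}\alpha_s$ and $G_t=A_t+4\kappa/\gamma$. By closure under negation, every earlier hypothesis has edge at least $-\gamma_t$. So (10) gives $\Phi_t\le\mu_t\gamma_tG_t$. Writing $a=\alpha_t$, we get from (1) that

$$\Phi_t-\Phi_{t+1}\ge\mu_t\sinh(a)\,\big(\gamma_t-\tanh(a/2)\big). \tag{13}$$

For $a=\gamma_t/2$ this is at least $\frac34\mu_t\gamma_ta$. Thus (11) holds with $r=3/4$. Since $G_{n+1}/G_1=\Omega(\gamma^2n/\kappa)$, taking $n=\lceil\gamma^{-2}\kappa^{r/(1+r)}\varepsilon^{-1/(1+r)}\rceil$ in (12) proves the claim.

(iii) We keep this notation and prove (11) with $r=1/2$. Now $\gamma_t=\tanh a$, and the right side of (13) equals $\mu_t\gamma_t\tanh(a/2)\ge\varepsilon\gamma^2/2$.

First, $a\le A_t+\kappa\le G_t$ in every iteration but the last. Indeed, if $a>A_t$, then $\operatorname{sign}(H_{t+1})=h_t$. So $h_t$ errs on mass more than $\varepsilon$, and its error under $D_t$ is at least $\varepsilon e^{-A_t}$. This gives $2a\le A_t+\kappa$.

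Next we sharpen (13). Put $\psi=a-1+e^{-a}$, and consider the slack in (1) at a point with $z\le0$. If $h_t$ is wrong there, the slack is $e^a-1-a\ge\psi$. If $h_t$ is right, the slack is a concave function of $z^-$ that equals $0$ at $0$ and $\psi$ at $G_t$. In both cases it is at least $\psi z^-/G_t$. With $\phi=E_{D_t}[z^-]/G_t$, we obtain

$$(\Phi_t-\Phi_{t+1})/\mu_t\ge\gamma_t\tanh(a/2)+\phi\psi.$$

Let $F=\Phi_t/(\mu_tG_t)=\phi+1/G_t$, so that $F\le\gamma_t$. We must show that the right side is at least $aF/2$. If $\phi\ge F/2$, this follows from $\tanh(a/2)+\psi/2\ge a/2$. Otherwise $F<2/G_t$, and it follows from

$$\gamma_tG_t\ge\gamma_ta+3\ge a+2\ge a/\tanh(a/2).$$

The choice of $n$ in (ii), now with $r=1/2$, completes the proof. □

**Remark.** On the instances of Theorem 1, GiniBoost is slower than MadaBoost by a factor of $\Omega(\varepsilon^{-1/3+C_0\gamma^{1/4}}\kappa^{-1/3})$. Part (ii) concerns the algorithm obtained from the derivation in [9] by using one coefficient instead of two. So, for a fixed small $\gamma$, the second coefficient and the criterion derived from it raise the worst-case exponent from at most $4/7$ to nearly $1$. This happens even though they improve the guaranteed decrease of the loss in any given state.

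## 6 Summary and Future Work

We showed that the bound $O(1/(\varepsilon\Delta))$ for GiniBoost is tight up to a constant factor for small $\gamma$ and $\exp(-\gamma^{-1/4})\le\varepsilon\le c_0$. For a fixed small $\gamma$, the worst-case exponent of $1/\varepsilon$ lies between $1-O(\gamma^{1/4})$ and $1-\gamma/8$. Its exact distance from $1$ remains open.

Our construction relies on exact pseudo gains and on a specially built hypothesis class. It does not cover the filtering version in [9], which estimates the gains by sampling, or classes such as decision stumps over a few features. It would also be interesting to know whether decoys can slow down LogitBoost [7], whose splits are chosen by a similarly normalized criterion.

## Appendix

*Proof of Lemma 2.* Take $\eta\le\delta/20$. The implied constants below do not depend on $\eta$, which we decrease further at the end. Let $Q_n$ be the probability measure with density $w(X_n)/V_n$. The hypotheses of the lemma also hold for every smaller $n$, so each estimate applies to earlier ticks as well.

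We use one observation repeatedly. Fix all variables except a sign $u$, and suppose that $X_n=z+au$ with $a\ge0$. Then

$$0\le\frac{E[-u\,w(X_n)]}{E[w(X_n)]}\le a,\qquad\text{and}\qquad E[-u\,w(X_n)]\ge\frac{1-e^{-a}}2\,w(z)\ \text{ if }z\ge0. \tag{14}$$

**Step 1: present and future ticks.** If $s>n$, then $\zeta_s$ is $u_s$ or $-u_{s-1}$, and neither sign enters $X_n$. Thus $g_n(s)=p_s$. Similarly,

$$g_n(n)=p_n+(1-p_n)\tau_n,\qquad \tau_n=E_{Q_n}[\zeta_n],$$

where $\tau_n$ does not depend on $p_n$, and $\tau_1=0$.

Let $\pi_n$ be the $Q_n$-probability that tick $n$ is bound. By (14), $0\le\tau_n\le(1+\eta)g\pi_n$. Since $\Lambda_n$ is independent of $X_n$, we have $\pi_n\le1-\delta$. Two consecutive ticks are never both bound, and $dQ_n/dQ_{n-1}=1+O(g)$. So $\pi_{n-1}+\pi_n\le1+O(g)$.

It follows that $\tau_n\le(1-\delta/2)g$, so a rational tuned $p_n$ exists. Tuned values satisfy

$$p_s=g-\tau_s+O(g^2),\qquad p_s\ge\delta g/3,\qquad p_{s-1}+p_s\ge g/2. \tag{15}$$

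**Step 2: nonnegative margins carry a constant share of the loss.** For $n=1$, (a) is trivial, so let $n\ge2$. Put $X'=X_n-a_1\xi_1$. We prove that

$$E[w(X);X\ge0]=\Omega(P_n)\qquad\text{for }X=X_n\text{ and for }X=X'. \tag{16}$$

Condition on all the bits $I_s,\Lambda_s$. Then $X_n=Y+\Xi$, where $Y=\sum_{s<n}a_sI_s$ and $\Xi$ is a linear combination of the signs $u_s$ of the free ticks. The coefficient of $u_s$ is at most $2\eta\alpha$ in absolute value if tick $s+1<n$ is bound and $I_s=I_{s+1}=0$. Otherwise it is at most $(1+\eta)\alpha$. So the conditional variance of $\Xi$ is at most

$$Z=2\alpha^2\Big(2+\sum_{s<n}\big(\eta^2+I_s+1-\Lambda_{s+1}\big)\Big).$$

The variable $X'$ has a decomposition of the same kind, with first term in $[0,Y]$ and variance at most $Z$.

Let $\bar Y=E[Y]$. By (15), $\bar Y\ge\alpha^2(n-2)/5$. Hence

$$E[Z]\le4\alpha^2+3\delta\alpha^2(n-1)\le\bar Y/10+5\alpha^2.$$

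Conditionally on the bits, $E[e^{-2\Xi}]\le e^{2Z}$. The quantity $-2Y+2Z$ is an affine function of independent bits, whose coefficients are $O(g)$. Therefore

$$E[e^{-2X_n}]\le\exp\big(-(2-o(1))\bar Y+(2+o(1))E[Z]\big)=O(e^{-1.7\bar Y}).$$

The same bound holds for $X'$, because $|X'-X_n|\le2\alpha$.

In the other direction, Markov's inequality gives $Y+Z\le1.65\bar Y+1$ with probability at least $1/3$. Given the bits, symmetry and Chebyshev's inequality put the sum of signs in $[0,2\sqrt Z]\subseteq[0,Z+1]$ with probability at least $3/8$. So, for both choices of $X$,

$$E[w(X);X\ge0]\ge\tfrac18e^{-1.65\bar Y-2}.$$

Now $L=w$ on $[0,\infty)$, and $L(z)\le e^{-2z}$ for $z<0$. Hence $E[L(X)]=O(E[w(X);X\ge0])$. Since $E[L(X)]=(1+O(g))P_n$, we obtain (16). This proves (a).

**Step 3: the present tick has an extra edge.** Let $n\ge2$. The event $\{\Lambda_{n-1}=0,\ I_{n-1}=0,\ \Lambda_n=1\}$ has probability $\Omega(1)$ and is independent of $X_{n-1}$. On it, $X_n=X_{n-1}+a_{n-1}u_{n-1}$ and $\zeta_n=-u_{n-1}$. By (14), every other configuration of the bits contributes nonnegatively to $\tau_n$. By (14) and part (a) for $n-1$,

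$$\tau_nV_n\ge\Omega(g)\,E[w(X_{n-1});X_{n-1}\ge0]=\Omega(g)V_n.$$

With (15), this gives $p_n\le g-\Omega(g)$ and proves (b).

**Step 4: past ticks.** Let $s<n$. Changing $I_s$ changes $X_n$ by $O(g)$, so $Q_n\{I_s=1\}=p_s+O(g^2)$. Given the bits, with $I_s=0$, the coefficient of the sign $\zeta_s$ in $X_n$ is either $a_s$ or at most $2\eta\alpha$ in absolute value. By (14),

$$p_s-(1+\eta)g-O(g^2)\le g_n(s)\le p_s+2\eta g+O(g^2). \tag{17}$$

By (15), the left side is at least $-(1-\delta/4)g$. For $s\ge2$ and small $\eta$, Step 3 shows that the right side is at most $g-\Omega(g)$.

It remains to improve the upper bound for $s=1$. On the event $I_1=\Lambda_2=0$, we have $X_n=X'+a_1u_1$, and $X'$ does not involve $u_1$. Also, $X'$ never involves $I_1$. By (14), we may subtract

$$\Omega(g)\,E[w(X');X'\ge0,\ \Lambda_2=0]/V_n$$

from the right side of (17).

Compare the events $\{\Lambda_2=1\}$ and $\{\Lambda_2=\Lambda_3=0,\ u_2=+1\}$. Given either one, tick $3$ is free, so $(\xi_3,\xi_4,\dots)$ has the same law and is independent of $\xi_2$. The second event forces $\xi_2=+1$. So the conditional expectation of $w(X')\mathbf 1\{X'\ge0\}$ given the second event is at least $1-O(g)$ times that given the first. The second event has probability $\delta^2/2$. With (16), this yields

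$$E[w(X');X'\ge0,\ \Lambda_2=0]=\Omega\big(E[w(X');X'\ge0]\big)=\Omega(V_n).$$

Hence $g_n(1)\le g-\Omega(g)+2\eta g+O(g^2)$. Choosing first $\eta$ and then $\lambda$ sufficiently small proves (c). □
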